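# The Cost of Coset Recursion: Operations versus Rounding Noise in FFTs on the Symmetric Group

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast Fourier transform behind the graphlet spectrum recurses on cosets along the tower $\mathbb S_n>\mathbb S_{n-1}>\dots>\mathbb S_{n-k}$. Its cost has been lowered several times, which raises the question of how far the recursion can be pushed. We consider all linear circuits that follow it in Young's basis (up to scaling), with arbitrary coset representatives and arbitrary ways of merging the subtransforms. For all large $k$ and all $n\ge k$, we prove that the number of operations per coefficient times the mean square rounding noise is $\Omega(k^3)$. In particular, such a circuit made of plane rotations needs $\Omega(k^{3/2})$ operations per coefficient, so on $G=\mathbb S_n$ it cannot have size $O(|G|\log|G|)$. A matching construction shows that the bound on the product is sharp up to one factor of $\log k$.

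## 1. Introduction

Kondor et al. (2009) compute the graphlet spectrum of an $n$-vertex graph, for graphlets of $k$ vertices, from Fourier transforms of functions on $\mathbb S_n/\mathbb S_{n-k}$. This space has $N=n!/(n-k)!$ points. Their algorithm specializes that of Clausen (1989) and uses $O(kn^2N)$ operations. The method of Maslen (1998) needs $O(knN)$, and Clausen and Hühne (2017) reached $c_kN$, with $c_k$ depending only on $k$. The remaining question is the dependence on $k$. At $k=n$ it includes the question of whether the Cooley–Tukey idea of transforming each coset and merging the results (Diaconis & Rockmore, 1990) can give an $O(N\log N)$ algorithm on the symmetric group.

In this paper we show that this idea meets a barrier at the exponent $3/2$. Suppose that a coset recursive circuit uses $S$ operations and amplifies the variance of rounding errors by a factor $\nu$ on white noise input (both notions are defined in Section 2). For an absolute constant $c>0$ and all large $k$ we prove that

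$$(S/N)\cdot\nu\ \ge\ c\,k^3 \tag{1}$$

(Proposition 6). We also construct a circuit with $S/N=O(k^{3/2}\log k)$ and $\nu=O(k^{3/2})$ (Proposition 8). In the ordinary radix-2 FFT both factors in (1) are $O(\log N)$. On $\mathbb S_n$ this combination is impossible for coset recursion, even if each step may skip $o(\sqrt n/\log n)$ subgroups of the tower.

The closest earlier lower bounds are those of Ailon (2013; 2015; 2016), who used matrix entropy to prove $\Omega(N\log N)$ bounds for well-conditioned computations of the ordinary Fourier transform. The entropy of an $N\times N$ orthogonal matrix never exceeds $N\ln N$, so applying it to the whole transform cannot give (1). We apply it to each merge separately. The matrix we examine is not the merge itself, which depends on the choices made by the algorithm, but the operator that changes the sign of a function on some of the cosets. The main work is to show that this simple operator has entropy $\Omega(N\sqrt k)$ in Young's basis.

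## 2. Fourier transforms and circuits

Throughout, $m=n-k$. Functions on $X=\mathbb S_n/\mathbb S_m$ are identified with right $\mathbb S_m$-invariant functions on $\mathbb S_n$. We write $\langle a,b\rangle=\sum_{\sigma\in X}a(\sigma)b(\sigma)$, without conjugation, and $\|a\|$ for the Euclidean norm. All implied constants are absolute.

### 2.1. Young's Orthogonal Representation

We need the following standard facts (James & Kerber, 1981).

1. We write $\gamma\nearrow\delta$ if the diagram $\delta$ is $\gamma$ plus one box. The **content** of a box is its column number minus its row number. A standard tableau $t$ is a chain $\emptyset=t_0\nearrow t_1\nearrow\dots\nearrow t_n$, and $t^-$ is this chain without its last term. The set $\mathcal T_\lambda$ of standard tableaux of shape $\lambda$ has size $d_\lambda$.

2. For fixed $\gamma$, the numbers $p(\delta|\gamma)=d_\delta/(|\delta|\,d_\gamma)$ with $\gamma\nearrow\delta$ sum to one. For other $\delta$ we set $p(\delta|\gamma)=0$.

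3. Suppose that $\alpha\nearrow\beta\nearrow\delta$ and $\alpha\nearrow\gamma\nearrow\delta$. Let $y$ and $x$ be the contents of $\gamma/\alpha$ and $\delta/\gamma$, and put
$$s(\alpha,\beta,\gamma,\delta)=\begin{cases}1/(x-y)&\text{if }\beta=\gamma,\\ \sqrt{1-(x-y)^{-2}}&\text{if }\beta\ne\gamma.\end{cases}$$
For all other quadruples put $s=0$. In Young's Orthogonal Representation $\rho_\lambda$, the transposition $\tau_j=(j,j+1)$ has $(t,t')$ entry $s(t_{j-1},t_j,t'_j,t_{j+1})$ if $t$ and $t'$ agree away from position $j$, and zero otherwise. This matrix is symmetric and orthogonal.

4. Call a standard tableau **admissible** if $1,\dots,m$ lie in its first row. The functions
$$\phi_{t,z}(\sigma)=\sqrt{d_\lambda/N}\;[\rho_\lambda(\sigma)]_{t,z},\qquad \lambda\vdash n,\quad t,z\in\mathcal T_\lambda,\quad z\text{ admissible},$$
form a real orthonormal basis of the functions on $X$, the **Fourier basis**. The entries of $\widehat f(\lambda)=\sum_\sigma f(\sigma)\rho_\lambda(\sigma)$ that do not vanish identically are fixed multiples of the numbers $\langle\phi_{t,z},f\rangle$ (Kondor et al., 2009, Proposition 2).

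By computing the Fourier transform we mean computing some fixed non-zero multiple of each $\langle\phi_{t,z},f\rangle$. This covers the seminormal form and every other system of representations adapted to the full tower, since adapted bases are unique up to scaling.

### 2.2. Operations and noise

A **linear circuit** is a directed acyclic graph in which each edge $e$, with tail $e^-$ and head $e^+$, carries a constant $\theta_e\in\mathbb C$. Each non-input node holds the sum, over its incoming edges, of $\theta_e$ times the value at $e^-$. Some nodes are designated as outputs. The **size** $S$ is the number of edges. Thus, as in (Kondor et al., 2009), one operation is a multiplication together with an addition, while copying and precomputing constants are free.

In our circuits the inputs hold a basis of the linear forms in $f$, and so do the outputs. Each node $v$ then determines two vectors. Its value is $\langle a_v,f\rangle$ for a unique $a_v$. Adding $1$ to that value changes the outputs in the same way as replacing $f$ by $f+b_v$, for a unique $b_v$.

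**Definition 1** *The **weight** of an edge is $\omega_e=|\theta_e|\,\|a_{e^-}\|\,\|b_{e^+}\|$. The weight and the **noise** of the circuit are*
$$W=\sum_e\omega_e,\qquad \nu=\frac1N\sum_e\omega_e^2 .$$

To see the meaning of $\nu$, let the term on each edge suffer an independent relative error $\xi_e$ of mean zero and variance $\varepsilon^2$. To first order the circuit returns the exact transform of $f+g$, where $g=\sum_e\xi_e\theta_e\langle a_{e^-},f\rangle b_{e^+}$. If $f$ has independent standard normal entries, then $\mathbb E\|g\|^2=\varepsilon^2\nu\,\mathbb E\|f\|^2$. Rescaling nodes does not change the weights, and by Cauchy–Schwarz

$$(S/N)\cdot\nu\ \ge\ (W/N)^2. \tag{2}$$

**Example 1** *The radix-2 FFT has $S/N=2\log_2N$ and $\nu=\log_2N$. A circuit that computes an orthogonal transform by plane rotations has $\omega_e\le1$ on every edge, even if it uses extra memory. The $R$-well-conditioned circuits of (Ailon, 2016) have $\omega_e\le R$.*

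**Definition 2** *A circuit for the Fourier transform on $\mathbb S_n/\mathbb S_m$ is **coset recursive with step $\Delta$** if $n=m$, or if it has the following form for some $n'$ with $\max(m,n-\Delta)\le n'<n$. For each left coset of $\mathbb S_{n'}$, with an arbitrarily chosen representative $g$, a separate coset recursive circuit with step $\Delta$ transforms the function $\tau\mapsto f(g\tau)$ on $\mathbb S_{n'}/\mathbb S_m$. An arbitrary linear circuit, the **merge**, then computes the transform of $f$ from the outputs of these circuits.*

When no step is mentioned we mean $\Delta=1$. The algorithms of Clausen, of Maslen, and of Kondor et al. are of this kind.

## 3. The lower bound

Let $k\ge1$, and let $X_i=\{\sigma\in X\mid\sigma(n)=i\}$, $i=1,\dots,n$, be the parts of $X$ given by the left cosets of $\mathbb S_{n-1}$. For $\epsilon\in\{\pm1\}^n$ let $Z_\epsilon$ be the operator that multiplies a function by $\epsilon_i$ on $X_i$. Its **entropy** in the Fourier basis is

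$$H(Z_\epsilon)=-\sum_{\phi,\phi'}\langle\phi,Z_\epsilon\phi'\rangle^2\,\ln\big(\langle\phi,Z_\epsilon\phi'\rangle^2\big).$$

### 3.1. From entropy to weight

The following argument recasts Ailon's potential in terms of the map of Kalton and Peck (1979), which allows us to treat arbitrary circuits.

**Proposition 1** *Suppose that a circuit computes the Fourier transform from a basis of linear forms, each of which depends on $f$ only through one $X_i$. Then $W\ge H(Z_\epsilon)/6$ for every $\epsilon$.*

**Proof.** Fix a real orthonormal basis $\mathcal B$. With $0\ln0=0$, define
$$\Omega a=\sum_{\psi\in\mathcal B}\langle a,\psi\rangle\ln\frac{|\langle a,\psi\rangle|}{\|a\|}\;\psi,\qquad \Phi(a,b)=\langle\Omega a,b\rangle,\qquad\Psi(a,b)=\langle a,\Omega b\rangle .$$
Both functions are homogeneous in each argument. Moreover, $\Phi$ is linear in $b$ and $\Psi$ is linear in $a$. For $0<y\le x$ we have $xy\ln(x/y)\le\frac38x^2$. Applying this to the moduli of the coordinates of two unit vectors, and then rescaling, gives

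$$|\Phi(a,b)-\Psi(a,b)|\le\tfrac34\|a\|\|b\|. \tag{3}$$

Let $(b_o^*)$ be the basis dual to the output forms $(a_o)$. For a non-input node, $a_v=\sum_{e^+=v}\theta_ea_{e^-}$. For every node, $b_v=\sum_{e^-=v}\theta_eb_{e^+}$, plus $b_v^*$ if $v$ is an output. Hence
$$\sum_e\Phi(\theta_ea_{e^-},b_{e^+})=\sum_v\Phi(a_v,b_v)-\sum_o\Phi(a_o,b_o^*),$$
$$\sum_e\Psi(\theta_ea_{e^-},b_{e^+})=\sum_{v\text{ not an input}}\Psi(a_v,b_v).$$
By the triangle inequality, the sum of $\|a_v\|\|b_v\|$ over the non-input nodes is at most $W$. Subtracting the two identities and using (3) therefore gives

$$\Big|\sum_{v\text{ input}}\Phi(a_v,b_v)-\sum_o\Phi(a_o,b_o^*)\Big|\le\tfrac32W. \tag{4}$$

We use (4) twice, taking for $\mathcal B$ first the Fourier basis and then its image under $Z_\epsilon$. The sum over outputs equals $\sum_\phi\Phi(\phi,\phi)$, which is $0$ in the first case and $-H(Z_\epsilon)/2$ in the second.

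The vectors $b_v$ of the inputs are dual to their forms $a_v$, so for each input $a_v$ and $b_v$ are supported on the same $X_i$. Passing from one basis to the other multiplies the coordinates of both by $\epsilon_i$. The sum over inputs is thus the same in the two cases, and $H(Z_\epsilon)/2\le3W$. ■

### 3.2. The structure of a merge

Since $Z_\epsilon$ does not depend on the coset representatives, we may study it using the cycles $[\![i,n]\!]=\tau_i\tau_{i+1}\cdots\tau_{n-1}$.

Let $\mu\vdash n-1$. For $u\in\mathcal T_\mu$ and $\mu\nearrow\lambda$, let $u^\lambda$ be the extension of $u$ to shape $\lambda$. Define a matrix $J_i^\mu$, with columns $u\in\mathcal T_\mu$ and rows $t\in\bigcup_{\mu\nearrow\lambda}\mathcal T_\lambda$, by
$$[J_i^\mu]_{t,u}=\sqrt{p(\lambda|\mu)}\;\big[\rho_\lambda([\![i,n]\!])\big]_{t,u^\lambda},\qquad\lambda=t_n,$$
and let $J^\mu=(J_1^\mu|\cdots|J_n^\mu)$. For admissible $z\in\mathcal T_\mu$ and $\tau\in\mathbb S_{n-1}$,
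$$\phi_{t,z^\lambda}([\![i,n]\!]\tau)=\sum_u[J^\mu_i]_{t,u}\,\phi_{u,z}(\tau),$$
where $\phi_{u,z}$ belongs to the Fourier basis of $\mathbb S_{n-1}/\mathbb S_m$. The merge for these representatives is therefore a direct sum of matrices $J^\mu$, one for each admissible $z$ with $n-1$ boxes, $\mu$ being the shape of $z$. It relates two orthonormal bases, so each $J^\mu$ is orthogonal (every $\mu$ occurs when $m=0$). The corresponding block of $Z_\epsilon$ is

$$\sum_{i=1}^n\epsilon_iP_i,\qquad P_i=J_i^\mu(J_i^\mu)^\top. \tag{5}$$

The $P_i$ are orthogonal projections of rank $d_\mu$ whose sum is the identity.

Each factor $\tau_j$ of $[\![i,n]\!]$ can change only position $j$ of a chain. Hence $[J_i^\mu]_{t,u}$ vanishes unless $t_l=u_l$ for all $l<i$, and in that case

$$[J_i^\mu]_{t,u}=\sqrt{p(t_n|\mu)}\,\prod_{j=i}^{n-1}s(u_{j-1},t_j,u_j,t_{j+1}). \tag{6}$$

For a non-empty diagram $\gamma$, let $x$ range over the contents of its addable boxes and $y$ over those of its removable boxes. These integers interlace strictly. Put $p_x=p(\gamma+x|\gamma)$ and $q_y=1/p(\gamma|\gamma-y)$. Define a square matrix $C^\gamma$, with one extra column labeled $*$, by

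$$C^\gamma_{x,y}=\frac{\sqrt{p_xq_y}}{x-y},\qquad C^\gamma_{x,*}=\sqrt{p_x}. \tag{7}$$

The next factorization is a linear counterpart of the local rules for Schensted insertion (Fomin, 1995), and similar weights occur in the randomized insertion of Aigner and Frieden (2022). Related structure has been used for Fourier transforms by Clausen and Hühne (2017), by Iglesias and Natale (2017) on the Johnson graph, and by Bruinsma et al. (2026) in the quantum setting.

**Proposition 2** *Let $\gamma\vdash n-1$ with $n\ge2$. Up to the order of the columns,*
$$J^\gamma=B^\gamma\Big(I_{d_\gamma}\oplus\bigoplus_{\alpha\nearrow\gamma}J^\alpha\Big),$$
*where $B^\gamma$ is orthogonal and has one diagonal block for each value of $t^-$. The block is $C^\gamma$ if $t^-$ has shape $\gamma$, and is the $1\times1$ matrix $(1)$ otherwise. In particular, $C^\gamma$ is orthogonal.*

**Proof.** Write $\beta=t_{n-1}$, $\delta=t_n$ and $\alpha=u_{n-2}$. By (6), $[J_n^\gamma]_{t,u}$ is $\sqrt{p(\delta|\gamma)}$ if $t^-=u$, and zero otherwise. For $i<n$ the entry vanishes unless $\alpha\nearrow\beta$, in which case
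$$[J_i^\gamma]_{t,u}=s(\alpha,\beta,\gamma,\delta)\sqrt{\frac{p(\delta|\gamma)}{p(\beta|\alpha)}}\;[J_i^\alpha]_{t^-,u^-}.$$
This is a factorization of the stated form, in which $B^\gamma$ connects the row $(t^-,\delta)$ only to the columns $(t^-,\alpha)$ and, if $\beta=\gamma$, to $(t^-,*)$. It is orthogonal because the other two matrices are.

For $\beta=\gamma$ the block is (7). For $\beta\ne\gamma$ we must have $\alpha=\beta\cap\gamma$ and $\delta=\beta\cup\gamma$. The block is then a single non-negative number, which by orthogonality is $1$. ■

**Example 2** *For $\gamma=(j)$ the matrix $C^\gamma$ is a plane rotation, with entries of modulus $\sqrt{j/(j+1)}$ and $1/\sqrt{j+1}$. For $k=1$, Proposition 2 therefore gives the Fourier transform as a product of $n-1$ rotations.*

**Proposition 3** *Let $i-1\le j\le n-1$, and let $Q$ be the coordinate projection onto the tableaux with $t_j=\beta$ and $t_{j+1}=\delta$. Then $(J_i^\mu)^\top QJ_i^\mu$ is diagonal. Its $(u,u)$ entry is*
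$$p(\delta|u_j)\,s(u_{j-1},\beta,u_j,\delta)^2\quad\text{if } j\ge i,\qquad\quad p(\delta|u_j)\,\mathbf 1[\beta=u_j]\quad\text{if } j=i-1.$$

**Proof.** If $j<n-1$, then $i<n$ and $Q$ depends only on $t^-$. By Proposition 2 the factor $B^\mu$ cancels, leaving $\bigoplus_{\alpha\nearrow\mu}(J_i^\alpha)^\top QJ_i^\alpha$. By induction we may thus assume that $j=n-1$.

The case $i=n$ is immediate from (6). For $i<n$ we have $[\![i,n]\!]=\tau\tau_{n-1}$ with $\tau\in\mathbb S_{n-1}$, and $Q$ commutes with $\rho_\delta(\tau)$. Our matrix is therefore $p(\delta|\mu)$ times the submatrix of $\rho_\delta(\tau_{n-1})Q\rho_\delta(\tau_{n-1})$ indexed by the tableaux $u^\delta$. By fact 3 this submatrix is diagonal with entries $s(u_{n-2},\beta,\mu,\delta)^2$. ■

### 3.3. Typical shapes

Let $K_\mu$ be the number of admissible tableaux of shape $\mu\vdash n-1$. From now on $\mu$ is random, with probability $nK_\mu d_\mu/N$, and $u$ is uniform in $\mathcal T_\mu$.

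Let $r(\gamma)$ be the number of removable boxes of $\gamma$. Define the **width** $w(\gamma)$ as the length of the second row plus the number of rows. The addable and removable boxes below the first row have their contents among $w(\gamma)$ consecutive integers. Finally, let
$$F(\gamma)=\sum_{|x-y|\ge2}(C^\gamma_{x,y})^2 .$$

**Proposition 4** *For $1\le j\le n-1$ we have $\mathbb E\,w(u_j)\le5\sqrt k$. There are constants $c_1>0$ and $k_1$ such that for $n\ge k\ge k_1$,*
$$\frac1n\sum_{j=1}^{n-1}\mathbb E\,F(u_j)\ge c_1\sqrt k .$$

**Proof.** First let $\pi\vdash h$ have the Plancherel distribution $d_\pi^2/h!$. Its first row and first column each have expected length at most $2\sqrt h$ (Vershik & Kerov, 1985). A diagram with $h-1$ boxes has at most $2\sqrt h$ addable boxes. By fact 2 and Cauchy–Schwarz, for $h\ge1$,
$$\mathbb E\,r(\pi)=\frac1{h!}\sum_{\alpha\vdash h-1}\ \sum_{\alpha\nearrow\pi}d_\pi^2\ \ge\ \frac1{h!}\sum_{\alpha\vdash h-1}\frac{(hd_\alpha)^2}{2\sqrt h}=\frac{\sqrt h}2 .$$

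Define the random shape of a representation by choosing an isotypic component with probability proportional to its dimension. The permutation representation on $\mathbb S_j/\mathbb S_{j-h}$ is induced from the trivial representation of $\mathbb S_{j-h}$ times the regular representation of $\mathbb S_h$. By Pieri's rule its random shape $\gamma$ can be coupled with $\pi$ so that $\gamma$ arises from $\pi$ by adding at most one box to each column.

The second row of $\gamma$ is then no longer than the first row of $\pi$. Since $r$ counts distinct positive column lengths, we also have $r(\gamma)\ge r(\pi)/2$. Thus

$$\mathbb E\,w(\gamma)\le4\sqrt h+1,\qquad\mathbb E\,r(\gamma)\ge\sqrt h/4. \tag{8}$$

Now $\mu$ is the random shape of $\mathbb S_{n-1}/\mathbb S_m$, for which $h=k-1$. As $w(u_j)\le w(\mu)$, the first claim follows.

The diagram $u_j$ is the random shape of the restriction of this representation to $\mathbb S_j$. The points of $\mathbb S_{n-1}/\mathbb S_m$ are the $(k-1)$-tuples of distinct elements of $\{1,\dots,n-1\}$. A tuple with $h$ entries in $\{1,\dots,j\}$ has $\mathbb S_j$-orbit isomorphic to $\mathbb S_j/\mathbb S_{j-h}$. For a uniformly random tuple, $h\le k-1$ and $\mathbb Eh=(k-1)j/(n-1)$. So for $k\ge2$ and $j\ge(n-1)/2$, (8) gives

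$$\mathbb E\,r(u_j)\ge\frac{\mathbb E\sqrt h}{4}\ge\frac{\mathbb Eh}{4\sqrt{k-1}}\ge\frac{\sqrt{k-1}}8 . \tag{9}$$

It remains to bound $F$ in terms of $r$ and $w$. Fix $\gamma$, write $C=C^\gamma$, and let $F_y$ be the contribution of column $y$ to $F(\gamma)$. Since the columns are unit vectors,

$$1/q_y=\sum_x p_x/(x-y)^2. \tag{10}$$

Take removable contents $y,y'$ at distance $g\ge3$. For every $x$, the numbers $|x-y|$ and $|x-y'|$ are within a factor $1+g$ of each other. By (7) and (10), $C_{x,y}^2\ge(1+g)^{-4}C_{x,y'}^2$. The rows $x=y'\pm1$ carry mass $1-F_{y'}$ in column $y'$ and are counted in $F_y$. Hence $F_y\ge(1+g)^{-4}(1-F_{y'})$, and so
$$F_y+F_{y'}\ge(1+g)^{-4}.$$

List the removable contents below the first row in order, and apply this to all pairs that are two places apart. By interlacing, such pairs have $g\ge4$. There are at least $r-3$ of them, each column occurs in at most two, and the numbers $1+g$ sum to at most $3w$. By convexity,
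$$F(\gamma)\ge\frac{(r(\gamma)-3)_+^5}{162\,w(\gamma)^4}.$$
Hölder's inequality and (9) now give, for $j\ge(n-1)/2$,
$$\mathbb E\,F(u_j)\ge\frac{(\sqrt{k-1}/8-3)_+^5}{162\,(5\sqrt k)^4}.$$
For large $k$ this is $\Omega(\sqrt k)$, and it holds for at least $(n-1)/2$ values of $j$. ■

### 3.4. The entropy of a sign change

**Proposition 5** *There are constants $c_2>0$ and $k_2$ such that for $n\ge k\ge k_2$ some $\epsilon$ satisfies $H(Z_\epsilon)\ge c_2N\sqrt k$.*

**Proof.** Given the random shape $\mu$, draw a triple $(i,t,t')$ with probability $[P_i]_{t,t'}^2/(nd_\mu)$. Each of $i$ and $t$ is then uniform, and given $t$ the pair $(i,t')$ has probability $[P_i]_{t,t'}^2$. We write $\mathcal H$ for Shannon entropy in nats, always conditional on $\mu$.

*Averaging over the signs.* Choose $\epsilon$ uniformly. An entry $\zeta$ of (5) has $\mathbb E\zeta^2=V=\sum_i[P_i]_{t,t'}^2$ and $\mathbb E\zeta^4\le3V^2$. Jensen's inequality, for the measure with density $\zeta^2/V$, gives $\mathbb E[\zeta^2\ln\zeta^2]\le V\ln(3V)$. Since $V$ is the probability of $t'$ given $t$, summing over all entries of all blocks gives

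$$\frac{\mathbb E\,H(Z_\epsilon)}N\ \ge\ \mathcal H(t'|t)-\ln3\ \ge\ \mathcal H(i,t'|t)-\mathcal H(i|t)-\ln3. \tag{11}$$

*The tableau nearly determines the coset.* By Proposition 3 with $j=i-1$, the box containing $i$ in $t$ is added to $\alpha=t_{i-1}$ according to $p(\cdot|\alpha)$. By the hook length formula it goes to the first row with probability $\prod h/(h+1)$, the product being over the hook lengths in the first row of $\alpha$. These include $1,\dots,\alpha_1-\alpha_2$, so the product is at most $1/(\alpha_1-\alpha_2+1)$.

As $\alpha$ has fewer than $k$ boxes below its first row, this is at most $1/(i-2k)$ when $i>2k$. The overall probability that $i$ lies in the first row of $t$ is therefore at most $(2k+1+\ln n)/n$.

At most $k$ entries of $t$ lie below the first row. Give each of them mass $1/(2k)$, and each other entry mass $1/(2n)$. The total is at most one, so Gibbs' inequality gives

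$$\mathcal H(i|t)\le\ln(2k)+\frac{2k+1+\ln n}{n}\,\ln\frac nk\le\ln(2k)+2. \tag{12}$$

*Each bump halves the entry.* Call $j\in\{i,\dots,n-1\}$ a **bump** of $(i,t,t')$ if
$$t_j\ne t'_j,\qquad t_{j+1}\ne t'_{j+1},\qquad t_j\subset t'_{j+1},$$
and the contents of the boxes $t_{j+1}/t_j$ and $t_j/(t_j\cap t'_j)$ differ by at least $2$. Let $D$ be the number of bumps, and put
$$A_j=\max_\alpha\sum_\gamma\big|s(\alpha,t_j,\gamma,t_{j+1})\,s(\alpha,t'_j,\gamma,t'_{j+1})\big| .$$
Insert (6) into $[P_i]_{t,t'}=\sum_u[J_i^\mu]_{t,u}[J_i^\mu]_{t',u}$. The terms $u_0,\dots,u_{i-1}$ are fixed by $t$. Summing absolute values over $u_{n-1},\dots,u_i$ in turn shows that $|[P_i]_{t,t'}|\le\prod_{j=i}^{n-1}A_j$.

By fact 3 and Cauchy–Schwarz, $A_j\le1$ always. At a bump the only possible non-zero term has $\alpha=t_j\cap t'_j$ and $\gamma=t_{j+1}\cap t'_{j+1}=t_j$, and its first factor has modulus at most $1/2$. Hence $|[P_i]_{t,t'}|\le2^{-D}$, and

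$$\mathcal H(i,t'|t)=\mathbb E\big[-\ln[P_i]_{t,t'}^2\big]\ge(\ln4)\,\mathbb ED. \tag{13}$$

*Bumps are frequent.* Fix $\mu$ and $i\le j\le n-1$. For coordinate projections $Q,Q'$, the probability that $t$ is selected by $Q$ and $t'$ by $Q'$ is
$$\frac1{d_\mu}\operatorname{tr}(QP_iQ'P_i)=\frac1{d_\mu}\operatorname{tr}\big((J_i^\mu)^\top QJ_i^\mu\cdot(J_i^\mu)^\top Q'J_i^\mu\big).$$
By Proposition 3, the joint law of $(t_j,t_{j+1})$ and $(t'_j,t'_{j+1})$ can therefore be generated as follows. Draw $u$ uniformly from $\mathcal T_\mu$ and write $u_j=\gamma$, $u_{j-1}=\gamma-y$. Then draw the two pairs independently, giving $(\beta,\delta)$ probability $p(\delta|\gamma)\,s(\gamma-y,\beta,\gamma,\delta)^2$.

Given $\gamma$, the content $y$ has probability $d_{\gamma-y}/d_\gamma=q_y/j$. The first pair equals $(\gamma,\gamma+x)$ with probability $p_x/(x-y)^2$. The second pair always has $t'_{j+1}\supset\gamma$. It has $t'_j=\gamma$ with probability $1/q_y$, by (10), and $t'_{j+1}=\gamma+x$ with probability $p_x$. Given $\gamma$, the probability of a bump is thus at least
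$$\frac1j\sum_{|x-y|\ge2}(C^\gamma_{x,y})^2\Big(1-p_x-\frac1{q_y}\Big)\ \ge\ \frac{F(\gamma)-5}{j}.$$
Here we used the orthogonality of $C^\gamma$, the identity $\sum_xp_x=1$, and the bound $\sum_y1/q_y\le\pi^2/3$, which follows from (10).

Since $i\le j$ with probability $j/n$, Proposition 4 gives $\mathbb ED\ge c_1\sqrt k-5$. Together with (11)–(13), this yields
$$\mathbb E\,H(Z_\epsilon)/N\ge(\ln4)(c_1\sqrt k-5)-\ln(6k)-2,$$
which is $\Omega(\sqrt k)$ for large $k$. ■

We can now prove the main result.

**Proposition 6** *There are constants $c>0$ and $k_0$ such that for $n\ge k\ge k_0$, every coset recursive circuit with step $\Delta$ for the Fourier transform on $\mathbb S_n/\mathbb S_{n-k}$ satisfies*
$$W\ge\frac{c\,k^{3/2}N}{\Delta},\qquad\qquad\frac SN\cdot\nu\ge\frac{c^2k^3}{\Delta^2}.$$
*If every edge has weight at most $R$, then $S\ge c\,k^{3/2}N/(R\Delta)$.*

**Proof.** Take $k_0=2k_2$. Consider a merge in the recursion that produces a transform on a copy of $\mathbb S_{m+k'}/\mathbb S_m$, with $k'\ge k/2$. The rest of the circuit reads only the outputs of this merge. Its edge weights are therefore the same whether they are computed on that copy or on all of $X$.

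Its inputs form a basis of the linear forms on the copy, and each depends on a single left coset of $\mathbb S_{m+k'-1}$. By Propositions 1 and 5, its weight is at least $(c_2/6)\sqrt{k/2}$ for each point of the copy. Every point of $X$ takes part in at least $k/(2\Delta)$ such merges, and different merges have no edges in common. This proves the bound on $W$. The other two claims follow from (2) and from $W\le RS$. ■

## 4. Computational considerations

We now show that the exponent in Proposition 6 cannot be raised. By Proposition 2, all the arithmetic of a merge can be confined to the matrices $C^\gamma$. Apart from one column these are rescaled submatrices of a Toeplitz matrix, so they can be applied by fast convolution. However, the scalings $p_x$ and $q_y$ may be very uneven, and a single convolution can then be noisy. We avoid this by treating different ranges of $|x-y|$ separately.

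### 4.1. A single block

**Proposition 7** *Let $w=w(\gamma)$. The matrix $C^\gamma$ has a circuit with at most two edges entering each node, with $O(w\log 2w)$ edges, and with $\sum_e\omega_e=O(w)$ and $\sum_e\omega_e^2=O(w)$.*

**Proof.** Since $C=C^\gamma$ is orthogonal, we may measure the vectors $b_v$ at the outputs. Each output will be accumulated in a running sum. Every running sum applies a part of one row of $C$, so it has $\|a_v\|\le1$ and $\|b_v\|=1$.

Set aside the column $*$ and the row and column (if any) belonging to boxes in the first row of $\gamma$. The remaining contents lie among $w$ consecutive integers. We extend $p$ and $q$ from these contents to all integers by zero, and write $p(I)$, $q(I)$ for their sums over a set $I$.

If $I$ consists of $M$ consecutive integers with midpoint $x_0$, then
$$(x-x_0)C_{x,y}-C_{x,y}(y-x_0)=\sqrt{p_xq_y}.$$
Restricting to $x,y\in I$ and taking operator norms gives

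$$p(I)\,q(I)\le M^2. \tag{14}$$

Let $L$ run through those of the numbers $w,w^{2/3},w^{4/9},\dots$ that exceed $2$, in this order. The **band** $L$ consists of the entries with $L^{2/3}\le|x-y|<L$. Only $O(w)$ entries are set aside or lie in no band. We add their contributions directly, at the end, using $O(w)$ edges of weight at most one.

To apply band $L$, cut the range of $y$ into $O(w/L)$ runs of $\lceil L\rceil$ consecutive integers. Let $M\le9L$ be the least power of two that is at least $3\lceil L\rceil$. Center each run in an interval $I$ of $M$ integers. Its part of the band equals $D_pGD_q$, where $D_q$ multiplies the inputs in the run by $\sqrt{q_y}$, $G$ is a circulant on $I$ with entries of modulus at most $L^{-2/3}$, and $D_p$ multiplies by $\sqrt{p_x}$. By (14),
$$\eta=p(I)\,q(I)\,L^{-4/3}\le81L^{2/3}.$$
We apply $G$ by a unitary radix-2 FFT, a diagonal matrix, and the mirror image of that FFT.

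After any layer of the first FFT the nodes fall into groups. Each group holds the unitary discrete Fourier transform of the scaled inputs in one residue class $Y\subseteq I$. Each of its nodes has $\|a_v\|^2\le q(Y)/|Y|$. By unitarity, the sum of $\|b_v\|^2$ over the group equals the sum of the squared norms of the columns of $D_pG$ indexed by $Y$, which is at most $|Y|\,p(I)L^{-4/3}$. Hence $\sum\|a_v\|^2\|b_v\|^2\le\eta$ over the layer.

The two forms combined at a node have disjoint supports, so the squared weights of the edges entering the layer also sum to at most $\eta$. The same argument, with $a,q$ and $b,p$ exchanged, bounds the edges leaving each layer of the second FFT. An edge in one of the three diagonal layers has the weight $\|a_v\|\|b_v\|$ of an adjacent FFT node. The run therefore contributes $O(M\log M)$ edges, of total squared weight $O(\eta\log M)$.

It remains to account for the edges that carry the running sums. Each run has squared Frobenius norm at most $\eta$, so band $L$ has squared Frobenius norm $O(wL^{-1/3})$. Successive values of $L$ differ by a factor of at least $\sqrt2$, so the same bound holds for band $L$ and all earlier bands together. Each row is updated $O(1)$ times per band. Thus these edges contribute squared weight $O(wL^{-1/3})$ during band $L$.

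In total, band $L$ has $O(w\log L)$ edges and squared weight $O(wL^{-1/3}\log L)$. By Cauchy–Schwarz its weight is $O(wL^{-1/6}\log L)$. Summing over $L$, and using $\sum\log L\le3\log w$, gives the three bounds. ■

### 4.2. The complete transform

**Proposition 8** *For all $1\le k\le n$, the Fourier transform on $\mathbb S_n/\mathbb S_{n-k}$ has a coset recursive circuit, with at most two edges entering each node, for which*
$$S=O(k^{3/2}N\log2k),\qquad W=O(k^{3/2}N),\qquad\nu=O(k^{3/2}).$$

**Proof.** Use the representatives $[\![i,n]\!]$ and the normalized coefficients $\langle\phi_{t,z},f\rangle$. Apply Proposition 2 repeatedly, down to $J^\emptyset=(1)$. This computes $J^\mu$ by applying one block $C^{u_j}$ for each $u\in\mathcal T_\mu$ and each $1\le j\le n-1$. The blocks equal to $(1)$ require no operations.

Implement every $C^{u_j}$ by Proposition 7. The maps before and after each block are orthogonal, so its edges have the same weights in the whole circuit as in isolation. The top merge therefore has weight and squared weight
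$$O\Big(\frac Nn\sum_{j=1}^{n-1}\mathbb E\,w(u_j)\Big)=O(N\sqrt k),$$
by Proposition 4. Since $w(u_j)\le2k$ always, its size is $O(N\sqrt k\log2k)$.

At each of the $k$ levels of the recursion the merges involve $N$ points in all, so the same bounds hold for every level. Rescaling the outputs to the entries of $\widehat f(\lambda)$ adds $N$ edges of weight one. ■

## 5. Discussion

For large $k$, and uniformly in $n\ge k$, the least weight of a coset recursive Fourier transform on $\mathbb S_n/\mathbb S_{n-k}$ is $\Theta(k^{3/2}N)$. The least product of operations per coefficient and noise lies between $\Omega(k^3)$ and $O(k^3\log k)$. The factor $kn^2$ in the operation count of Kondor et al. (2009) can thus be replaced by $O(k^{3/2}\log k)$, and at the same noise level their recursion cannot go below order $k^{3/2}$.

The lower bound has definite limits. It is asymptotic in $k$, with constants that we have not optimized. It concerns the full transform of a general function, so it does not apply to sparse inputs, to truncated transforms, or to methods that obtain the graphlet spectrum without forming $\widehat f$. It also permits a circuit to save operations by accepting more noise. Entropy arguments appear to need a condition of this kind, since a recent preprint gives unrestricted circuits of size $o(N\log N)$ for the ordinary Fourier transform (OpenAI, 2026).

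Whether $\mathbb S_n$ has a Fourier transform made of $O(N\log N)$ plane rotations remains open. By Proposition 6, such an algorithm would have to give up recursion in Young's basis along the standard tower, or else cross $\Omega(\sqrt n/\log n)$ of its subgroups in a single merge.
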